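# ASYMPTOTICS AND BOOTSTRAP OF ITERATIVELY TRIMMED MEANS: A PHASE TRANSITION AT $\sqrt3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sigma clipping discards the observations lying more than $c>1$ standard deviations from the mean, and repeats until there are none. We show that the resulting randomly trimmed mean has a phase transition at $c=\sqrt3$. For bounded, piecewise continuous densities and almost every $c>\sqrt3$, a positive fraction of the sample survives and the estimator is asymptotically normal. For $c<\sqrt3$ and positive, Lipschitz, unimodal densities with four moments, only $O_P(\log n)$ observations survive, yet the estimator is again asymptotically normal at rate $n^{-1/2}$, barring an exact tie between population trimming levels. At $c=\sqrt3$ it estimates the mode of a unimodal density with a single, continuous peak and, under a growth condition there, attains the rate of the two-point lower bound without any bandwidth. If the second derivative at the mode is negative, this rate is $n^{-1/5}$, the number of survivors has order $n^{4/5}$, and the studentized estimator has a universal limit law. The bootstrap then fails, whereas it is valid in the two normal cases.

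*Key words and phrases*: Randomly trimmed means, sigma clipping, mode estimation, bootstrap.

## 1. Introduction

A rule for rejecting outliers is seldom applied only once. The rejected observations had inflated the standard deviation, so their removal exposes others, and it is natural to continue until the sample passes its own test. With the rule "more than $c$ standard deviations from the mean" this is called sigma clipping, a standard method in astronomy (Maples et al. (2018)). The average $\theta_n$ of the survivors is a randomly trimmed mean, since it averages the data between two levels that depend on the sample. But these levels result from a random and unbounded number of passes. It is not clear beforehand what $\theta_n$ estimates, how many observations it uses, or whether it can be bootstrapped.

Shorack (1974) and Chen and Giné (2004) give general limit theorems for randomly trimmed means. The latter prove the central limit theorem and its bootstrap version when the levels are asymptotically linear and have distinct limits, and they verify this for one pass of Hampel's rule and of the box plot rule. Their argument can be repeated a fixed number of times, but it does not control the complete iteration. Johansen and Nielsen (2013) study indefinitely iterated rejection in regression. They start from a $\sqrt n$-consistent estimator and correct the variance at each pass by a factor computed from the error law, which keeps the iteration near a known fixed point. Lacaux et al. (2014) find a critical constant, depending on the law, for a related thresholding iteration with known center and generalized Gaussian data. We know of no limit theory for sigma clipping itself.

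In this article we show that its behavior changes at $c=\sqrt3$.

(i) The outcome is independent of the order of rejection, for every sample, if and only if $c\ge\sqrt3$.

(ii) If the density $f$ is bounded with at most countably many discontinuities, then for almost every $c>\sqrt3$ a positive fraction of the data survives, $\theta_n$ is asymptotically normal and the bootstrap is valid a.s. No moments are needed.

(iii) If $1<c<\sqrt3$ and $f$ is positive, Lipschitz and unimodal with four moments, all but $O_P(\log n)$ observations are rejected. Nevertheless $\theta_n$ converges at rate $n^{-1/2}$. Unless two population levels tie exactly, it is asymptotically normal and the bootstrap is valid in probability.

(iv) If $c=\sqrt3$ and $f$ is unimodal and continuous at its unique mode, $\theta_n$ converges to the mode. Under a growth condition at the peak, it attains at each such $f$ the rate of the two-point lower bound, with no logarithmic loss. For peaks of the form $f(M)-f(M+x)\sim A|x|^\beta$ we obtain the limit law, which after studentization depends only on $\beta$, and we show that the bootstrap fails if $\beta>1/2$.

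We emphasize (iv) because the procedure involves no smoothing and no knowledge of the peak. The mode estimators of Parzen (1962) and Chernoff (1964) need a bandwidth. Arias-Castro et al. (2022) adapt to peaks of power type by multiscale histograms. Under log-concavity, the mode of the maximum likelihood estimator has a limit law (Balabdaoui et al. (2009)) and a pivotal version of it (Deng et al. (2023)). Here neither log-concavity nor, for the rate, a power law is assumed.

The proofs borrow three ideas: the diamond argument of Newman (1942), the inequality $|\text{mean}-\text{mode}|\le\sqrt3\,\text{s.d.}$ of Johnson and Rogers (1951), and the scaling argument by which Kosorok (2008) disproves the bootstrap for Grenander's estimator.

Section 2 contains definitions, Section 3 treats the order of rejection, Section 4 gives the limit distributions and Section 5 deals with the bootstrap.

## 2. Definitions

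Let $X,X_1,X_2,\dots$ be i.i.d. with law $P$ and bounded density $f$. Let $P_n$ and $F_n$ be the empirical measure and c.d.f., and $\nu_n=\sqrt n(P_n-P)$. Fix $c>1$. Given a law $Q$ and a Borel set $A$ with $Q(A)>0$ and $\int_Ax^2dQ<\infty$, let $m=m_Q(A)$ and $s=s_Q(A)$ be the mean and standard deviation of $Q$ conditioned on $A$. Set

$$q_{Q,A}(x)=(x-m)^2-c^2s^2,\qquad B_Q(A)=\{q_{Q,A}\le0\}=[m-cs,m+cs].$$

We call $B_Q(A)$ the *band* of $A$, and drop $Q$ when it is understood. By Chebyshev's inequality, $Q(A\cap B(A))>0$. The set $A$ is *stable* if $A\subset B(A)$. The *iteration* from $I_0$ is

$$I_{k+1}=I_k\cap B_Q(I_k),\qquad k\ge0.$$

For an empirical measure it stops at a stable set, because a step that removes no observation leaves the band unchanged. Let $T_n=[a_n,b_n]$ be the final interval for $Q=P_n$ and $I_0=\mathbf R$, and set

$$\theta_n=m_{P_n}(T_n),\qquad s_n=s_{P_n}(T_n),\qquad N_n=nP_n(T_n).$$

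*Example.* If $Q$ is uniform on $I$, then $B(I)$ is $I$ dilated about its center by the factor $c/\sqrt3$. A density is nearly constant on short intervals around a continuity point, which is why the critical constant does not depend on $f$.

Throughout, $C$ and $\kappa$ denote positive constants that may change from line to line. Let $\|Q-P\|_I$ be the supremum of $|Q(I')-P(I')|$ over intervals $I'\subset I$; the subscript is omitted if $I=\mathbf R$. The two conditional c.d.f.'s on $I$ differ by at most $2\|Q-P\|_I/P(I)$. Hence, if $I$ has length $h$ and positive mass for both laws,

$$h|m_Q(I)-m_P(I)|+|s_Q^2(I)-s_P^2(I)|+\sup_I|q_{Q,I}-q_{P,I}|\le Ch^2\frac{\|Q-P\|_I}{P(I)}.\tag{2.1}$$

Let $\omega_n(h)=\sup_{|I|\le h}|\nu_n(I)|$. We will use the standard bounds

$$E\|P_n-P\|_I^2\le CP(I)/n,\qquad E\omega_n(h)\le C(h+1/n)^{1/4}.\tag{2.2}$$

Symmetrization and the inequalities of Lévy and Khinchine give $E\|\nu_n\|_I^{2j}\le CE[P_n(I)^j]$ for $j=1,2$. The case $j=1$ is the first bound. The second follows by summing the case $j=2$ over a partition into $O(1/h)$ intervals of probability about $h$. Also, almost surely for large $n$,

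$$|P_n(I)-P(I)|\le C\Big(\sqrt{P(I)\log n/n}+\log n/n\Big)\quad\text{for all intervals }I,\tag{2.3}$$

by Bernstein's inequality for the intervals with endpoints at the quantiles of orders $i/n$.

## 3. The order of rejection

We write $A\to A'$, and call this a *move*, if $A\cap B(A)\subset A'\subset A$. A move discards some, none or all of the current outliers. A set is *reachable* from $A$ if finitely many moves lead to it.

LEMMA 3.1. *If $c\ge\sqrt3$ and $A\to A'$, then $B(A')\subset B(A)$.*

PROOF. The case $s(A)=0$ is trivial, so assume $m(A)=0$ and $s(A)=1$. Put $y=c-x$ and
$$g=1-\frac{2y}c+\frac{y^2}{1+c^2}.$$
Then $\int_Ag\,dQ=0$. Outside the band, $y<0$ or $y>2c$. In the first case $g>0$. In the second, $g$ is increasing in $y$, and its value at $2c$ is $(c^2-3)/(1+c^2)\ge0$. Hence $\int_{A'}g\,dQ\le0$. With $\mu=c-m(A')$, this gives $\mu>0$ and
$$s^2(A')\le\frac{\mu^2}{c^2}-(1+c^2)\Big(\frac\mu c-1\Big)^2 .$$
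So $m(A')+cs(A')\le c$. The lower end is symmetric. □

THEOREM 3.1. *Let $c\ge\sqrt3$, and suppose that the limit $J=\bigcap I_k$ of the iteration from $I_0$ has positive $Q$-measure, as it does for empirical $Q$. Then $J$ is stable, every set reachable from $I_0$ contains $J$, and the iteration from any such set has limit $J$.*

PROOF. Since $J\subset B(I_k)$ and $B(I_k)\to B(J)$, $J$ is stable. If $A\to A'$ and $A\to A''$, then $A'\to A'\cap A''$ by Lemma 3.1. Let $I_0=A_0\to A_1\to\cdots$ be any chain of moves. Induction on $j+k$ shows that there are moves from $A_j\cap I_k$ to $A_{j+1}\cap I_k$ and to $A_j\cap I_{k+1}$.

Suppose $A_j\supset J$. As $k\to\infty$, the sets $A_j\cap I_k$ decrease to $J$ and their bands decrease to $B(J)\supset J$. So no move from these sets discards a point of $J$, and $A_{j+1}\supset J$. Thus every reachable set contains $J$.

If the chain eventually follows the iteration, its limit $J'\supset J$ is stable. Exchanging the roles of the two chains gives $J'\subset J$. □

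So the same observations survive whether outliers are removed all at once, one at a time, or from one side first. Lemma 3.1 also gives $I_{k+1}=B(I_k)$ for all $k$ whenever $B(I_0)\subset I_0$. In particular,

$$T_n=[\theta_n-cs_n,\ \theta_n+cs_n]\qquad\text{if }c\ge\sqrt3.\tag{3.1}$$

*Remark.* The theorem fails for every $1<c<\sqrt3$. Take equally many observations at $1$ and $-1$, and one at each of $\pm x$, with $x$ chosen so that $x=cs$. Deleting $x$ changes $m-cs$ by $cs(c^2-3)/(2n)+O(n^{-2})$, which is negative for large $n$. Now increase $x$ slightly. Both $x$ and $-x$ are outliers, and whichever is deleted first, the other survives.

LEMMA 3.2. *Let $\eta=1/(3+3c)$, and suppose $Q\{|x|>\eta R\}<\eta^2$. Then $[-R,R]$ contains its band, and it is reachable from every interval $I\supset[-R,R]$ on which $Q$ has bounded support.*

PROOF. If $Q$ restricted to $I$ is carried by $[-r,r]$, with $r\ge R$, its conditional second moment is at most $2\eta^2r^2$. Hence $B(I)\subset[-r/2,r/2]$, and $I\to I\cap[-r',r']$ with $r'=\max(R,r/2)$. Repeat. □

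Therefore, if $c\ge\sqrt3$ and $R$ is large enough for $P$, then a.s. for large $n$ the iteration may be started at $[-R,R]$, or at any larger interval, without changing $T_n$.

We will also use the *protected iteration*. Given closed intervals $I^*\subset I$, replace $I$ repeatedly by the smallest interval containing $I^*$ and $I\cap B(I)$. These are moves. For an empirical measure they stop at an interval each of whose ends either lies in its band or is an end of $I^*$.

## 4. Limit distributions

### 4.1 *The case $c>\sqrt3$*

In this subsection we assume:

(D.1) $f$ is bounded and has at most countably many discontinuities.

Run the iteration for $P$ from $[-R,R]$, with $R$ as in Lemma 3.2. If a step removes a fraction $\varepsilon$ of the mass, it multiplies the variance by at most $(1-c^2\varepsilon)/(1-\varepsilon)\le(1-\varepsilon)^{c^2-1}$. Therefore
$$\frac{P(I_k)^2}{12\|f\|_\infty^2}\le s^2(I_k)\le CP(I_k)^{c^2-1}.$$
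Since $c^2>3$, the limit $J(c)=[a,b]$ has mass $p>0$. By Section 3 it does not depend on $R$ and equals its own band $[\theta-cs,\theta+cs]$. With $z=(x-\theta)/s$, define

$$\psi(x)=\frac sp\,1_{[a,b]}(x)\begin{pmatrix}c(z^2-1)/2-z\\ c(z^2-1)/2+z\end{pmatrix},\qquad
\Lambda=\frac{cs}{2p}\begin{pmatrix}(c^2+1)f(a)&(c^2-3)f(b)\\(c^2-3)f(a)&(c^2+1)f(b)\end{pmatrix}.$$

We call $c$ *regular* if $f$ is continuous at $a$ and $b$ and $\Lambda$ has spectral radius less than one.

THEOREM 4.1. *Under* (D.1), *almost every $c>\sqrt3$ is regular. If $c$ is regular, then $N_n/n\to p$ a.s. and*
$$\sqrt n(\theta_n-\theta)=\nu_n(g)+o_P(1),\qquad g=\tfrac12(-1,1)(\mathrm{Id}-\Lambda)^{-1}\psi .$$
*In particular, $\sqrt n(\theta_n-\theta)$ is asymptotically normal with variance $\mathrm{Var}_P(g)>0$.*

PROOF. Represent an interval $[a,b]$ by $e=(-a,b)$, and let $\Phi_Q(e)$ represent its band. This is a smooth function of $\int_{[a,b]}x^idQ$, $i=0,1,2$. At $J(c)$ its differential in $Q$ is given by $\psi$. If $f$ is continuous at $a$ and $b$, then $\Phi_P$ is strictly differentiable in $e$ there. Its derivative has columns $f(a)\psi(a)$ and $f(b)\psi(b)$, and so equals $\Lambda$.

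Let $\sqrt3<c<c'$. Moves for $c'$ are also moves for $c$. By Theorem 3.1, $J(c)$ lies in the $c$-band of every interval of the $c'$-iteration. Hence it lies in the $c$-band of $J(c')$, which is strictly inside $J(c')$. So both coordinates of $e(c)$ increase strictly.

For almost every $c$, then, $e(c)$ is differentiable and $f$ is continuous at both ends. Differentiating the fixed point equation gives
$$e'(c)=\Lambda e'(c)+(s,s)^\top .$$
Since $\Lambda$ and $e'(c)$ are nonnegative, $e'(c)>0$ and $\Lambda e'(c)<e'(c)$ coordinatewise. Thus the spectral radius is less than one.

Now fix a regular $c$ and a norm in which $\Lambda$ is a contraction. Then $\Phi_P$ maps a small ball about $e=e(c)$ into a strictly smaller ball, and the iteration for $P$ enters its interior after finitely many steps. If $Q$ is empirical and $\|Q-P\|$ is small, its iteration from $[-R,R]$ also enters the ball and cannot leave it. It therefore ends at a fixed point $e_Q$ of $\Phi_Q$ in the ball.

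Put $\Xi=\mathrm{id}-\Phi_P$. Since $\Xi(e_Q)=(\Phi_Q-\Phi_P)(e_Q)$, we have $|e_Q-e|\le C\|Q-P\|$. Expanding in the three integrals,

$$\Xi(e_Q)=(Q-P)\psi+O\Big(\|Q-P\|^2+\sup_{|I|\le C\|Q-P\|}|Q(I)-P(I)|\Big).\tag{4.1}$$

For $Q=P_n$ the remainder is $o(n^{-1/2})$ a.s., by (2.3). The derivative of $\Xi$ is $\mathrm{Id}-\Lambda$, and $\theta_n=(a_n+b_n)/2$ by (3.1), so the expansion follows. Since $T_n\to J(c)$, also $N_n/n\to p$. Finally, $g$ is a nonconstant polynomial on $[a,b]$, so its variance is positive. □

*Remark.* For the normal law every $c>\sqrt3$ is regular. The larger eigenvalue of $\Lambda$ is the derivative of $t\mapsto cs_P([-t,t])$ at its fixed point, and $s_P([-t,t])/t$ has a negative derivative.

### 4.2 *The case $c<\sqrt3$*

A density is *unimodal* if it is nondecreasing up to some point and nonincreasing after it. Suppose the restriction of $f$ to $I=[a,b]$ is unimodal about $0\in I$. By Khinchine's theorem (Feller (1971), Section V.9), $X$ conditioned on $I$ has the law of $UZ$, with $U$ uniform on $[0,1]$ and independent of $Z$. The law of $Z$ is $|x||df(x)|/P(I)$ on $(a,b)$, with atoms $|a|f(a+)/P(I)$ and $bf(b-)/P(I)$ at the ends.

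LEMMA 4.1. *In this situation, with $c=\sqrt3$ and $q=q_{P,I}$,*
$$q(0)=-\mathrm{Var}\,Z,\qquad \max\{q(a),q(b)\}\ge E(b-Z)(Z-a)\ge0.$$

PROOF. The first two conditional moments are $EZ/2$ and $EZ^2/3$, so $q(x)=x^2-xEZ-\mathrm{Var}\,Z$. The chord of $q$ over $[a,b]$ has the value $E(b-Z)(Z-a)$ at $EZ\in[a,b]$. □

The first identity is the Johnson–Rogers inequality. The second shows that, for unimodal $f$ and $c<\sqrt3$, no interval of positive probability is stable. We now assume:

(D.2) $f$ is unimodal, positive and Lipschitz, and $EX^4<\infty$.

The iteration $I_k$ for $P$, started at $\mathbf R$, then shrinks to a point $\theta$. We say there is a *tie* if $I_k$ and $B(I_k)$ have a common endpoint for some $k$. There are no ties if $f$ is symmetric, and the proof below shows that in general only finitely many steps need to be checked.

THEOREM 4.2. *Assume* (D.2) *and $1<c<\sqrt3$. Then $N_n=O_P(\log n)$ and $\theta_n-\theta=O_P(n^{-1/2})$. If there are no ties, there is $g\in L^2(P)$ with $\mathrm{Var}_P(g)>0$ such that $\sqrt n(\theta_n-\theta)=\nu_n(g)+o_P(1)$.*

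PROOF. Represent an interval by its center and half-length, $v=(x,r)$, and let $G_Q(v)$ represent its band. Put $\rho=c/\sqrt3$ and fix $\rho_1\in(\rho,1)$. On subintervals of $[\theta-\delta,\theta+\delta]$, the conditional density is uniform up to a factor $1+O(r)$. We have
$$\partial_bm=\frac{f(b)(b-m)}{P(I)},\qquad \partial_bs=\frac{f(b)((b-m)^2-s^2)}{2sP(I)},$$
and similar formulas at $a$. Together with (2.1), they give

$$G_P(v)=(x,\rho r)+O(r^2),\quad DG_P(v)=\mathrm{diag}(1,\rho)+O(r),\quad |G_Q(v)-G_P(v)|\le C\|Q-P\|_I.\tag{4.2}$$

So, for small $\delta$ and $\eta$, whenever $\|Q-P\|_I\le\eta r$ the band lies strictly inside $I$ and has half-length at most $\rho_1r$. Fix $k_0$ with $I_{k_0}\subset(\theta-\delta,\theta+\delta)$.

Let $v_k=(x_k,r_k)$ and $v_{n,k}=(x_{n,k},r_{n,k})$ be the population and sample iterates, and let $d_k$ be their distance in the maximum norm. Each step takes maxima and minima of the old endpoints and of smooth functions of three truncated moments. The central limit theorem at the first step, and asymptotic equicontinuity afterwards, as in Lemma 4.1 of Chen and Giné (2004), give $d_k=O_P(n^{-1/2})$ for fixed $k$. Without ties every step is differentiable, and

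$$\sqrt n(x_{n,k}-x_k)=\nu_n(g_k)+o_P(1)\tag{4.3}$$

for centered functions $g_k\in L^2(P)$.

With probability tending to one, $T_n\subset[\theta-\delta,\theta+\delta]$. Being stable, it satisfies $\|P_n-P\|_{T_n}\ge\eta|T_n|/2$. By (2.3), $|T_n|\le C\log n/n$, and then $N_n\le C\log n$.

Let $\tau$ be the first $j$ with $r_{n,j}<n^{-3/5}$. By (2.2), $n^{-1/2}\omega_n(n^{-3/5})=o_P(n^{-3/5})$. Since $\omega_n$ is subadditive, with probability tending to one $\|P_n-P\|_I\le\eta r$ for all intervals with $r\ge n^{-3/5}$. Then $r_j,r_{n,j}\le C\rho_1^j$ for $k_0\le j\le\tau$, and $\tau\le C\log n$.

Put $\zeta_j=Cn^{-1/2}\omega_n(C\rho_1^j)$. For $k_0\le j<\tau$, (4.2) gives
$$d_{j+1}\le(1+C\rho_1^j)d_j+\zeta_j,\qquad |(x_{n,j+1}-x_{j+1})-(x_{n,j}-x_j)|\le C\rho_1^jd_j+\zeta_j .$$
By (2.2),
$$\sqrt n\sum_{k\le j\le C\log n}E\zeta_j\le C\rho_1^{k/4}+o(1).$$
Hence $\max_{k_0\le j\le\tau}d_j=O_P(n^{-1/2})$. Also $|\theta_n-x_{n,\tau}|\le n^{-3/5}$, and $|\theta-x_\tau|\le Cr_\tau^2=O_P(1/n)$ by (4.2). This proves the rate. It also shows that, for every $\varepsilon>0$,
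$$\lim_{k\to\infty}\limsup_n\Pr\{\sqrt n\,|(\theta_n-\theta)-(x_{n,k}-x_k)|>\varepsilon\}=0 .$$
Without ties, (4.3) and the central limit theorem now force $g_k$ to be Cauchy in $L^2(P)$. Its limit $g$ gives the expansion.

To see that $g$ is not constant, put $z_j=(x-m(I_j))/s(I_j)$. By the chain rule, on $I_{k_0}$ the function $g$ is a quadratic polynomial plus
$$\sum_{j\ge k_0}1_{I_j}(x)\frac{s(I_j)}{P(I_j)}\big[\alpha_jz_j+\alpha_j'c(z_j^2-1)/2\big].$$
Here $(\alpha_j,\alpha'_j)$ is the first row of the product $\cdots DG_P(v_{j+2})DG_P(v_{j+1})$, and it tends to $(1,0)$. The $z_j$ are uniformly bounded on $I_j$. So the derivative of $g$ on $I_l\setminus I_{l+1}$ tends to infinity with $l$. □

### 4.3 *The case $c=\sqrt3$*

The assumptions are now:

(D.3) $f$ is unimodal with mode $M$ and continuous at $M$, and $D(x):=f(M)-f(M+x)>0$ for $x\ne0$.

(D.4) There is $\lambda\in(0,1)$ such that $D(\lambda x)\le D(x)/2$ for all small $|x|$.

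Given (D.3), condition (D.4) holds if $f$ is log-concave. It also holds if $D$ is comparable to a power of $|x|$ on each side of zero, and the two powers may differ. Define
$$w_n=\sup\{|x|:\ n|x|D(x)^2\le1\}.$$
This tends to zero, and has order $n^{-1/(2\beta+1)}$ if $D(x)\asymp|x|^\beta$.

THEOREM 4.3. *Let $c=\sqrt3$ and assume* (D.3).

a) *$a_n$, $b_n$ and $\theta_n$ converge to $M$ a.s.*

b) *Under* (D.4), *for all $K\ge4$,*
$$\limsup_n\Pr\{T_n\not\subset[M-Kw_n,M+Kw_n]\}\le C/K .$$
*In particular, $\theta_n-M=O_P(w_n)$.*

c) *There are densities $f_n$ satisfying* (D.3) *and* (D.4), *with modes $M_n$, such that for large $n$ every estimator $\hat M$ based on $n$ observations satisfies*
$$\Pr\nolimits_f\{|\hat M-M|\ge w_n/8\}+\Pr\nolimits_{f_n}\{|\hat M-M_n|\ge w_n/8\}\ge\kappa .$$

PROOF. Take $M=0$ and start the iteration at $[-R,R]$. Consider intervals $I=[a,b]$ with $0\in I\subset[-R,R]$, and put $r=\max(|a|,b)$. By symmetry suppose $r=b$. Let
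$$\Delta(I)=\min\{\mathrm{Var}\,Z,\ E(b-Z)(Z-a)\}.$$
By Lemma 4.1, if

$$\sup_I|q_{P_n,I}-q_{P,I}|<\Delta(I),\tag{4.4}$$

then $I$ is not stable for $P_n$ and its band contains $0$. The iteration ends at a stable interval. So, if (4.4) holds for all these intervals with $r\ge r_0$, then $T_n\subset[-r_0,r_0]$.

a) If $r\ge\delta$, the law of $Z$ dominates the measure $x\,dD(x)$ on $(0,\delta/2]$, which has infinite support by (D.3). Thus $\Delta(I)$ is bounded below, and so is $P(I)$. By (2.1) and the Glivenko–Cantelli theorem, a.s. for large $n$, (4.4) holds for all $r\ge\delta$.

b) If $r\le\delta$ and $\delta$ is small, then $P(I)\asymp r$ and $\Pr\{Z=b\}\ge1/4$. By (D.4),
$$\Pr\{\lambda b/2\le Z\le b/2\}\ge\kappa D(b/2).$$
Hence $\Delta(I)\ge\kappa r^2D(b/2)$. For $r\ge4w_n$ this is at least $\kappa r^2(nw_n)^{-1/2}$, by the definition of $w_n$. The left side of (4.4) is at most $Cr\|P_n-P\|_{[-r,r]}$. For any $w,\eta>0$, (2.2) and Chebyshev's inequality at $r=2^jKw$ give

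$$\Pr\{\|P_n-P\|_{[-r,r]}>\eta r(nw)^{-1/2}\text{ for some }r\ge Kw\}\le C/(\eta^2K).\tag{4.5}$$

Take $w=w_n$ and $\eta$ small.

c) Choose $x$ with $|x|\ge w_n/2$ and $n|x|D(x)^2\le1$, say $x>0$. On $[0,x]$, replace $f$ by $f(0)$ plus a tent of height $D(x)$ with its peak at $x/2$. Normalize to obtain $f_n$. Then $M_n\ge w_n/4$, and the squared Hellinger distance from $f$ is at most $CxD(x)^2\le C/n$. The affinity of the product measures is therefore bounded below, and Le Cam's two-point argument applies. □

We turn to the limit law. Let $W$ be a two-sided Brownian motion, and for $\beta>0$ let
$$Y(y)=W(y)-\int_0^y|t|^\beta dt .$$
For $a<b$ and $h=b-a$, define
$$H^-(a,b)=Y(a)-\int_0^1(4-6t)Y(a+th)\,dt,\qquad H^+(a,b)=\int_0^1(6t-2)Y(a+th)\,dt-Y(b).$$
The two integrals are the values at $a$ and $b$ of the least squares line fitted to $Y$ on $[a,b]$.

Starting from $[-K,K]$, move $a$ to the right until $H^-\le0$, then move $b$ to the left until $H^+\le0$, and keep alternating. Stop if the ends meet. We call these motions *sweeps*, and let $J^K$ be the intersection of the intervals they pass through.

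A *barrier* for $[a,b]$ is an interval $[a',b']\subset[a,b]$, $a'<b'$, such that
$$H^-(a',y)<0\ \text{ for }y\in[b',b],\qquad H^+(x,b')<0\ \text{ for }x\in[a,a'].$$
Sweeps that pass through $[a,b]$ cannot cut into a barrier for it.

LEMMA 4.2. *Almost surely, $J^K$ has positive length and has barriers arbitrarily close to itself.*

PROOF. By the Cameron–Martin theorem on $[-K,K]$, we may take $Y=W$. For $I=[a,b]$ write
$$h^{-1/2}(W(a+th)-W(a))=\Pi_I(t)+W^\circ_I(t),\qquad 0\le t\le1,$$
where $\Pi_I(0)=0$ and $\Pi_I'$ is the projection of the rescaled white noise on polynomials of degree at most two. The law of $W_I^\circ$ does not depend on $I$.

Let $\mathcal G_I$ be generated by the integrals $\int g\,dW$ with $g\in L^2[-K,K]$ equal on $I$ to such a polynomial. These $\sigma$-fields increase as $I$ shrinks, and by orthogonality $W^\circ_I$ is independent of $\mathcal G_I$. Integration by parts gives
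$$H^-(I)=-\int_I(1-t)(1-3t)\,dW,\qquad H^+(I)=-\int_It(3t-2)\,dW .$$
So $H^\pm(I')$ is $\mathcal G_I$-measurable whenever $I'\supset I$.

This yields a Markov property. Let $T$ be a random interval, nondegenerate on an event $E$, with $E\cap\{I\subset\operatorname{int}T\}\in\mathcal G_I$ for every $I$. *Then, given $E$, $W_T^\circ$ has the above law and is independent of $\Pi_T$.* Indeed, let $T^{(k)}$ be the largest interval in $\operatorname{int}T$ with endpoints in $2^{-k}\mathbf Z$. Since $E\cap\{T^{(k)}=I\}\in\mathcal G_I$, the claim holds for $T^{(k)}$, and it passes to the limit by continuity.

Fix $\gamma\in(0,1/2)$. Let $E_j$ be the event that the sweeps pass through an interval $V_j$ of length $2K\gamma^j$. Until they reach an endpoint of $I$, the sweeps use only intervals containing $I$. So the Markov property applies to $V_j$ on $E_j$, and to $J^K$ when it is nondegenerate.

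Put $\xi(I)=|I|^{-1/2}(|H^-(I)|+|H^+(I)|)$. The two kernels above span the quadratics of integral zero, so $\|\Pi_I''\|_\infty\le C\xi(I)$. The functionals $H^\pm$ are bounded in the supremum norm and vanish on affine functions. Therefore, on $E_{j+1}$,
$$\xi(V_{j+1})\le C\gamma^{3/2}\xi(V_j)+C\gamma^{-1/2}\|W^\circ_{V_j}\|_\infty .$$
Choose $\gamma$ with $C\gamma^{3/2}\le1/2$. Then $\sup_jE[\xi(V_j);E_j]\le C$.

Take a continuous $g$ on $[0,1]$ with $g(0)=g(1)=0$, $g(1/4)=-1$, $g(3/4)=1$ and $\int|g|$ very small. Its cubic part $\Pi g$ is very small. So $[1/4,3/4]$ is a barrier for $[0,1]$ for the path $g-\Pi g$, and all multiples of this path lie in the support of $W^\circ$. If $\xi(V_j)\le L$ and $W^\circ_{V_j}$ is near a large enough multiple, the middle half of $V_j$ is a barrier and $E_{j+1}$ fails. Hence, for some $p(L)>0$,
$$\Pr(E_j\setminus E_{j+1})\ge p(L)\,(\Pr(E_j)-C/L).$$
The left side tends to zero and $L$ is arbitrary. So $\Pr(E_j)\to0$, and $J^K=[a,b]$ has positive length.

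By continuity, $H^\pm(a,b)\le0$. The functions $H^-(x,y)-Y(x)$ and $H^+(x,y)+Y(y)$ are locally Lipschitz on $x<y$. By the Markov property, $Y$ on $J^K$ is in law a rescaled Brownian motion plus a cubic. Thus, a.s. along some sequence $\delta\to0$,
$$\delta^{-1}\min_{[a,a+\delta]}(Y-Y(a))\to-\infty,\qquad \delta^{-1}\max_{[b-\delta,b]}(Y-Y(b))\to\infty .$$
The points where these extrema are attained give the barriers. □

THEOREM 4.4. *Let $c=\sqrt3$, and assume* (D.3) *with $D(x)\sim A|x|^\beta$ as $x\to0$, where $A,\beta>0$. Put $u_n=(f(M)/(A^2n))^{1/(2\beta+1)}$. As $K\to\infty$, $J^K$ converges in probability to a bounded interval $J$ of positive length, whose midpoint $S$ has a continuous distribution. Moreover,*
$$\Big(\frac{\theta_n-M}{u_n},\ \frac{s_n}{u_n},\ \frac{N_n}{nf(M)u_n}\Big)\to\Big(S,\ \frac{|J|}{2\sqrt3},\ |J|\Big)$$
*in distribution. In particular, the limit law of $(\theta_n-M)/s_n$ depends only on $\beta$.*

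PROOF. Take $M=0$ and write $u=u_n$. Suppose that $Q$ on $I=[a,b]$, in the variable $t=(x-a)/h$, is proportional to $dt+d\mu(t)$, with $\mu$ a small signed measure. If $M_i$ are the moments of the latter measure, then $q(a)=h^2(4M_1^2-3M_0M_2)/M_0^2$. Expanding this and its mirror image,

$$\frac{q(a)}{h^2}=-\int(1-t)(1-3t)\,d\mu+O(\|\mu\|^2),\qquad \frac{q(b)}{h^2}=-\int t(3t-2)\,d\mu+O(\|\mu\|^2).\tag{4.6}$$

*Step 1: $I^*=[-Ku,Ku]$ is reachable with probability at least $1-C/K-o(1)$.* Run the iteration from $[-R,R]$ protecting $I^*$, and suppose it stops at $I=[a,b]\neq I^*$. By symmetry assume $b\ge|a|$. Then $b>Ku$, so $b$ lies in the band. We show that this is impossible outside an event of the stated size.

Suppose first that $b\le\delta$, with $\delta$ small, and put $\tau=|a|/h\in[0,1/2]$. By (4.6), uniformly as $\delta\to0$,
$$q_{P,I}(b)=\frac{Ah^{2+\beta}}{f(0)}\Big(\int_0^1t(3t-2)|t-\tau|^\beta dt+o(1)\Big).$$
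With $\pi(t)=t^2(1-t)$, the integral equals $\beta\int_0^1\pi(t)\,\mathrm{sgn}(t-\tau)|t-\tau|^{\beta-1}dt$. It is positive, because
$$\pi(\tau+v)-\pi(\tau-v)=2v(2\tau-3\tau^2-v^2)>0\qquad(0<v<\tau\le1/2).$$
It is also continuous in $\tau$, so $q_{P,I}(b)\ge\kappa b^{2+\beta}$. Since $(nu)^{-1/2}\asymp u^\beta$, (2.1) and (4.5) give $q_{P_n,I}(b)>0$ for all these intervals, outside an event of probability $C/K$.

Suppose next that $b>\delta$. For large $n$, $I$ is not stable, by the proof of Theorem 4.3 a). So $a=-Ku$, which tends to zero. But $q_{P,[0,b]}(b)\ge\Delta([0,b])\ge\kappa$ by Lemma 4.1, uniformly for $b\in[\delta,R]$. Again $q_{P_n,I}(b)>0$ for large $n$.

By Theorem 3.1, with the stated probability $T_n$ equals the result $T_n^K$ of the iteration from $I^*$.

*Step 2: $T_n^K/u\to J^K$.* Put $\varepsilon_n=(nf(0)u)^{-1/2}$, which tends to zero. By the central limit theorem for the local empirical process,
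$$Y_n(y):=n\varepsilon_n\big(F_n(uy)-F_n(0)-f(0)uy\big)$$
converges in law to $Y$, uniformly on compact sets. Use a representation in which the convergence is almost sure. By (4.6), the values of $q_{P_n,u[a,b]}$ at the two ends, divided by $u^2(b-a)\varepsilon_n$, converge to $H^-(a,b)$ and $H^+(a,b)$. The convergence is uniform on compact subsets of $\{a<b\}$.

Call a finite sequence of one-sided motions from $[-K,K]$ *strict* if the relevant $H^\pm$ is positive throughout each motion, endpoints included. The result of any finite number of sweeps can be approximated from outside by a strict sequence. This follows by induction: a nontrivial sweep has $H^\pm>0$ from its start until just before its end, and by continuity this persists for nearby starting intervals. Hence $J^K$ can also be approximated from outside in this way.

For large $n$, a strict sequence multiplied by $u$ can be carried out by moves for $P_n$. Indeed, the moving end is always outside the band. We advance it to the edge of the band or to its destination, whichever comes first, and every such step but the last removes an observation.

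By Lemma 4.2, choose a barrier $I'$ close to $J^K$. Then choose a strict sequence ending at $I\supset J^K$, so close to $J^K$ that $I'$ is a barrier for $I$. Run the iteration from $uI$ protecting $uI'$. For large $n$, an end that stops at $uI'$ lies in the band, by the barrier inequalities. So the final interval is stable, and by Theorem 3.1 it is $T_n^K$. Thus $I'\subset T_n^K/u\subset I$ eventually.

*Step 3.* The convergence in Step 2 holds jointly in $K$. By Step 1, $\Pr\{J^K\ne J^{K'}\}\le C/K$ for $K'>K$. So $J^K$ converges in probability to an interval $J$ of positive length, and $(Y_n,T_n/u)\to(Y,J)$ in law. The stated limits follow from (3.1) and the definition of $Y_n$.

By (3.1), $q_{P_n,T_n}$ vanishes at both ends of $T_n$, so $H^-(J)=H^+(J)=0$. For fixed $y$, the process
$$t\mapsto(H^-,H^+)(y-t,y+t),\qquad t>0,$$
is a planar Brownian motion plus an adapted, continuously differentiable drift. Planar Brownian motion does not hit points, so by Girsanov's theorem this process a.s. never vanishes. Hence $\Pr\{S=y\}=0$. □

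*Remarks.* 1. If $f''(M)<0$, then $\beta=2$ and $u_n=(4f(M)/(nf''(M)^2))^{1/5}$. For all such unimodal densities, $(\theta_n-M)/s_n$ has the same limit law. The mean and standard deviation of the survivors thus give asymptotic confidence intervals for the mode, with nothing else to estimate.

2. One may start the iteration from Hampel's interval, the sample median plus or minus $k$ times the MAD, with any $k>2$. The estimator stays in that interval and so inherits its breakdown point of $1/2$. Theorems 4.3 and 4.4 remain valid, because the proof of the former and Step 1 of the latter apply to any starting interval in $[-R,R]$ that contains a fixed neighborhood of $M$. To check this condition, let $\mu$ and $\sigma$ be the population median and MAD. If $d=\mu-M>\sigma$, unimodality gives $1/2\le2P[\mu-\sigma,\mu]\le\sigma/d$. By symmetry, $|\mu-M|\le2\sigma$ in all cases.

## 5. Bootstrap

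Let $P_n^b$ be the empirical measure of $n$ draws with replacement from the sample, and $\nu_n^b=\sqrt n(P_n^b-P_n)$. Let $\theta_n^b$ be obtained by running the entire iteration on $P_n^b$. We write $\mathcal L^b$ for conditional law given the sample.

THEOREM 5.1. a) *Under* (D.1), *for regular $c>\sqrt3$ and $g$ as in Theorem* 4.1,
$$\mathcal L^b(\sqrt n(\theta_n^b-\theta_n))\to N(0,\mathrm{Var}_P(g))\quad a.s.$$

b) *Under* (D.2), *for $1<c<\sqrt3$ without ties, the same holds in probability, with $g$ as in Theorem* 4.2.

c) *Under the assumptions of Theorem* 4.4 *with $\beta>1/2$, $\mathcal L^b((\theta_n^b-\theta_n)/u_n)$ does not converge in probability to the law of $S$.*

PROOF. a) Almost surely, $\nu_n^b$ converges conditionally in law to a $P$-Brownian bridge (Bickel and Freedman (1981)). Together with (2.3), this makes the remainder in (4.1) for $Q=P_n^b$ of order $o(n^{-1/2})$ in conditional probability, a.s. Subtract (4.1) for $Q=P_n$. The strict differentiability of $\Xi$ shows that $\sqrt n(\theta_n^b-\theta_n)-\nu_n^b(g)\to0$ in the same sense. Now apply the bootstrap central limit theorem for the mean.

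b) The bounds (2.2) hold for $P_n^b-P$, with expectation taken over both sample and resample, by conditional symmetrization. So the proof of the expansion in Theorem 4.2 applies to $P_n^b$, and gives
$$\sqrt n(\theta_n^b-\theta)=\nu_n(g)+\nu_n^b(g)+o_P(1).$$
Subtract the expansion of $\theta_n$ and conclude as in a).

c) Write $\nu_n^b(-\infty,x]$ as an independent uniform empirical process evaluated at $F_n(x)$. It follows that the analogue of $Y_n$ for $P_n^b$ converges unconditionally to $Y+W'$, with $W'$ an independent copy of $W$. The proof of Theorem 4.4 used only the bounds (2.2), the uniform convergence they imply, and the convergence of $Y_n$. It therefore applies to $P_n^b$, with $\sqrt2W$ in place of $W$. By Brownian scaling,
$$(\theta_n^b-M)/u_n\to2^{1/(2\beta+1)}S$$
in distribution.

If the bootstrap were consistent, this limit would also be $S+S'$, with $S'$ an independent copy of $S$. The characteristic function $\varphi$ of $S$ would then satisfy $\varphi(t)^2=\varphi(2^{1/(2\beta+1)}t)$. Take $t\ne0$ with $\varphi(t)\ne0$, and put $t_k=2^{-k/(2\beta+1)}t$. Since $\beta>1/2$,
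$$1-|\varphi(t_k)|^2=O(2^{-k})=o(t_k^2).$$
Fatou's lemma gives $E(S-S')^2=0$, which contradicts the continuity of the law of $S$. □
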